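# For which population histories is the between-groups Hamming statistic asymptotically normal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The between-groups Hamming statistic is referred to a normal law when DNA sequences descend independently from one ancestor. We give a necessary and sufficient condition for this law to remain valid when the sequences are related by Kingman's coalescent. The population size history is any deterministic one, and the groups are fixed in number, with arbitrary sizes of at least three. Sites evolve independently on the tree under uniformly nondegenerate reversible models. The standard deviation of the statistic, counted in nucleotide differences, is assumed to diverge.

The condition involves only two sequences and the size of the smallest group. We evaluate it for sites with a common spectral gap. At constant population size, normality fails whenever the scaled substitution rate is bounded. Under strong growth there are two thresholds: cubic growth, and exponential growth at four times the spectral gap. At or below them, large samples give normality. Above them, long sequences destroy it for every sample size, although the genealogy is asymptotically star-like.

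*Keywords*: Diversity measures, Quasi U-statistics, Coalescent, Population growth, Substitution models, Martingales.

## 1 Introduction

Groups of DNA sequences are often compared by contrasting the distances between groups with those within groups (Excoffier et al., 1992; Hudson et al., 1992). Pinheiro et al. (2009, 2011) studied such a contrast, $D_n(B)$, as a quasi U-statistic of independent sequences. Bordin et al. (2026) brought substitution models into this theory. They state asymptotic normality for sequences that are conditionally i.i.d. given their most recent common ancestor.

A star tree has that property, but a coalescent tree does not. Indeed, the simulations of Bordin et al. use coalescent trees and show departures from normality, especially in unbalanced designs. Population growth makes genealogies star-like (Slatkin and Hudson, 1991), so one might expect fast growth to restore the normal law. Which population histories actually do so?

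The main contribution of this work is an exact answer for long sequences, under assumptions (A) and (B) below. Let $n_*$ be the size of the smallest group, and measure time in coalescent units. Normality holds if and only if a negligible part of the variance comes from mergers at times outside the window $n_*^{-2}\ll t\ll 1$. Earlier mergers are too few, and later ones join clades that are too large. The criterion shows that fast growth need not help.

Normal limits for degenerate U-statistics of independent observations go back to Hall (1984) and de Jong (1987). Bhattacharya et al. (2022) give a necessary and sufficient condition for quadratic forms in i.i.d. variables with 0–1 coefficients. Their split into large-scale and small-scale parts is similar in spirit to ours. In our problem the kernel is generated by a random tree, and the condition is expressed through the demography. Leviyang (2008) studies the law of $F_{ST}$ in structured populations. We know of no earlier criterion for the null law under a general population history.

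Section 2 gives the model and an exact variance formula. Section 3 proves the criterion, Section 4 applies it to three families of histories, and Section 5 discusses the results.

## 2 Genetic Diversity on a Coalescent Tree

There are $G\ge2$ groups of sizes $n_g\ge3$, with $n=\sum_g n_g$ and $n_*=\min_g n_g$. Let $X_{il}$ be the nucleotide of sequence $i$ at site $l\le K$, and let $D_{ij}=K^{-1}\sum_l\mathbb I(X_{il}\ne X_{jl})$. The statistic is
$$D_n(B)=\binom n2^{-1}\sum_{i<j}\eta_{ij}D_{ij}.$$
Here $\eta_{ij}=1$ for individuals in different groups, and $\eta_{ij}=-w_g$ within group $g$, where $w_g=(n-n_g)/(n_g-1)$. Put
$$S^2=\sum_{i<j}\eta_{ij}^2,\qquad \omega_{ij}=-\eta_{ij}/S,\qquad U(F)=\sum_{i<j}\omega_{ij}F_{ij}.$$
Then $W=U(-D)$ is a positive multiple of $D_n(B)$. Let $\Omega=(\omega_{ij})$, with zero diagonal, and let $\omega_*$ be its entry within a smallest group.

Under homogeneity, the individuals are the first $n$ leaves of Kingman's (1982) coalescent $\mathcal T$ on $\mathbb N$. Each pair of blocks merges at rate one. The merger time $T_{ij}$ of $i$ and $j$ has the law of a standard exponential variable $T$.

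A merger at coalescent time $t$ took place $\tau(t)$ generations ago, where $\tau:(0,\infty)\to[0,\infty)$ is nondecreasing and right-continuous. If the population had $N(u)$ gene copies $u$ generations ago, then $\tau$ is the inverse of $u\mapsto\int_0^u dv/N(v)$ (Griffiths and Tavaré, 1994). A constant $\tau$ gives the star tree.

Given the tree, the sites evolve independently. Site $l$ follows a stationary reversible chain on the four nucleotides, with generator $Q_l$, stationary law $\pi_l$ and spectral gap $\lambda_l>0$. We assume, for a fixed $\kappa$,

**(A)** $\quad\pi_{lc}\ge1/\kappa$ and $|Q_l(c,d)|\le\kappa\lambda_l$ for all $l,c,d$.

This covers JC69, K80, F81 and HKY85 with arbitrary positive site-specific rates. Only the base frequencies and the transition/transversion ratios must stay away from their extreme values.

Limits are taken along sequences in which everything except $G$ and $\kappa$ may vary. Constants in $\lesssim$ and $\asymp$ depend only on $G$ and $\kappa$.

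Two sequences that separated $u$ generations ago differ at site $l$ with probability
$$\Delta_l(u)=\sum_{j=1}^3a_{lj}(1-e^{-2\lambda_{lj}u}),\qquad a_{lj}=\sum_c\pi_{lc}^2\varphi_{lj}(c)^2\in[1/\kappa,1].$$
Here $\lambda_{lj}\in[\lambda_l,2\kappa\lambda_l]$ are the nonzero eigenvalues of $-Q_l$, and $\varphi_{lj}$ are its orthonormal eigenfunctions. Hence
$$\Delta_l'(u)\asymp\lambda_le^{-2\lambda_lu}.\tag{1}$$
Define $H_l=\Delta_l\circ\tau$, $H=K^{-1}\sum_lH_l$ and $h_l=EH_l(T)$. Also let
$$\phi(t)=E[H(T)\mid T>t]-H(t)\ge0,$$
$$s^2=\operatorname{Var}H(T),\qquad b^2=K^{-2}\sum_lh_l^2,\qquad \varsigma^2=s^2+b^2.$$

We first record the moments of $U$. Let $(x_i)$ be an infinite exchangeable sequence. By de Finetti's theorem it is i.i.d. given a random law $\Xi$, and we write $E_\Xi$ for expectation given $\Xi$. For a symmetric kernel $F_{ij}=F(x_i,x_j)$, let
$$\Psi_{ij}=F_{ij}-E_\Xi[F_{ij}\mid x_i]-E_\Xi[F_{ij}\mid x_j]+E_\Xi F_{ij}.$$
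We also regard $\Psi$ as an operator on $L^2(\Xi)$.

**Proposition 2.1.** The rows of $\Omega$ sum to zero, $\omega_*\asymp1/n_*$, $\operatorname{tr}\Omega^3\gtrsim1$ and $\sum_{i<j}\omega_{ij}^3>0$. Moreover $U(F)=U(\Psi)$ and, when the moments exist,
$$E_\Xi U^2=E_\Xi\Psi_{12}^2,\qquad E_\Xi U^3=\operatorname{tr}\Omega^3\operatorname{tr}\Psi^3+\sum_{i<j}\omega_{ij}^3\,E_\Xi\Psi_{12}^3,\tag{2}$$
$$E_\Xi U^4\lesssim(E_\Xi\Psi_{12}^2)^2+n_*^{-1}E_\Xi\Psi_{12}^2\Psi_{13}^2+n_*^{-2}E_\Xi\Psi_{12}^4.\tag{3}$$

*Proof.* For $\xi\in\mathbb R^n$ with group means $\bar\xi_g$ and overall mean $\bar\xi$,
$$S\,\xi^\top\Omega\xi=n\sum_gn_g(\bar\xi_g-\bar\xi)^2-\sum_gw_g\sum_{i\in g}(\xi_i-\bar\xi_g)^2.\tag{4}$$
So $S\Omega$ annihilates constants. Its other eigenvalues are $n$, with multiplicity $G-1$, and $-w_g$, with multiplicity $n_g-1$.

We have $w_g\le n/2$ and $\sum_g(n_g-1)w_g=(G-1)n$. Therefore $S\asymp n$ and $S^3\operatorname{tr}\Omega^3\ge\frac34(G-1)n^3$. It also follows that $\omega_*\asymp1/n_*$, $|\omega_{ij}|\lesssim1/n_*$ and $\sum_j\omega_{ij}^2\lesssim1/n_*$. Since $w_gw_{g'}>1$,
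$$2S^3\sum_{i<j}\omega_{ij}^3=\sum_{g<g'}n_gn_{g'}(w_g^2+w_{g'}^2-2)>0.$$

The zero row sums give $U(F)=U(\Psi)$. In the expansion of a power of $U(\Psi)$, a term has conditional mean zero if some index appears only once. This yields (2).

For the fourth power, five multigraphs remain: two disjoint double edges, two adjacent double edges, a quadruple edge, a four-cycle, and a triangle with one edge doubled. The first three give the three terms of (3). By $2|xy|\le x^2+y^2$, the four-cycle is bounded by the first type and the triangle by the second. ∎

The same argument shows that the absolute weights of the remaining fourth-order terms have a bounded sum.

Proposition 2.1 applies to kernels that are functions of $T_{ij}$. To see this, give independent uniform marks to the blocks at each rational time, and let $x_i$ list the marks of the blocks containing $i$. This sequence is exchangeable, and $T_{ij}$ is a function of $(x_i,x_j)$.

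Let $A=E[W\mid\mathcal T]=U(-H(T_{\cdot\cdot}))$ and $a^2=EA^2$. Let $(\mathcal F_t)$ be the filtration of the sample's coalescent. For blocks $B,B'$ at time $t$, put
$$\omega(B,B')=\sum_{i\in B,\,j\in B'}\omega_{ij},\qquad q(t)=\sum_{\{B,B'\}}\omega(B,B')^2,\qquad M(t)=\sum_{i<j}\omega_{ij}\mathbb I(T_{ij}\le t).$$

**Proposition 2.2.** The process $L(t)=M(t)+\int_0^tM$ is a martingale with $d\langle L\rangle=q\,dt$, and $A=\int_0^\infty\phi\,dL$. For every design,
$$Eq(t)=\gamma(t):=\tfrac25e^{-t}+\tfrac13e^{-3t}+\tfrac4{15}e^{-6t}.$$
Consequently,
$$a^2=\int_0^\infty\phi^2\gamma\,dt,\qquad s^2=\int_0^\infty\phi^2e^{-t}dt,\qquad \tfrac25s^2\le a^2\le s^2.\tag{5}$$
Also,
$$\phi(t)^2e^{-t}(1-e^{-t})\le s^2.\tag{6}$$
These statements hold for any nondecreasing $H$ with $EH(T)^2<\infty$.

*Proof.* Each $L_{ij}(t)=\mathbb I(T_{ij}\le t)-t\wedge T_{ij}$ is a martingale. The function $m(t)=E[H(T)\mid T>t]$ satisfies $m'=\phi$, so
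$$\int\phi\,dL_{ij}=EH(T)-H(T_{ij}).$$
This gives the formula for $s^2$, which is the hazard identity of Efron and Johnstone (1990).

The weights sum to zero, so $L=U(L_{\cdot\cdot})$ and $A=\int\phi\,dL$. When $B$ and $B'$ merge, $L$ jumps by $\omega(B,B')$. This gives the bracket.

The block-counting process of four lineages (Tavaré, 1984) gives
$$P(T_{12},T_{13}\le t)=1-\tfrac32e^{-t}+\tfrac12e^{-3t},$$
$$P(T_{12},T_{34}\le t)=1-\tfrac85e^{-t}+\tfrac23e^{-3t}-\tfrac1{15}e^{-6t}.$$
By (2),
$$EM^2=P(T_{12}\le t)-2P(T_{12},T_{13}\le t)+P(T_{12},T_{34}\le t)=\tfrac25e^{-t}-\tfrac13e^{-3t}-\tfrac1{15}e^{-6t}.$$
The identity $(EM^2)'=-2EM^2+Eq$ now gives $\gamma$, and (5) follows. Finally, (6) follows from $s^2\ge\operatorname{Var}E[H(T)\mid\mathbb I(T>t)]$ and the monotonicity of $H$. ∎

## 3 Asymptotic Theory

We work under the long-sequence assumption

**(B)** $\quad K\varsigma\to\infty$.

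It holds, for example, if $K(ED_{12})^2\to\infty$. We write $\sigma^2=\operatorname{Var}W$, and $\|\cdot\|$ denotes the $\ell^1$ norm of a signed measure.

The first two lemmas serve to show that substitutions add an asymptotically independent Gaussian term to $A$.

**Lemma 3.1.** Consider a tree with at most twelve leaves and pairwise separation times $u_{ij}$, in generations. Let $P$ be the law of site $l$ at its leaves, and let $P^*$ be the law on a star of height $u^*$. Under (A),
$$\|P-P^*\|\lesssim\sum_{i<j}|\Delta_l(u_{ij})-\Delta_l(u^*)|.$$

*Proof.* Drop the index $l$, make the tree binary by allowing edges of length zero, and fix a pattern at the leaves. For a node $v$ of height $u_v$, let $\ell_v(u)$ be the probability of the pattern below $v$, as a function of the state at height $u\ge u_v$ above $v$. If $v',v''$ are the children of $v$, then
$$\ell_v(u)=e^{(u-u_v)Q}(fg),\qquad f=\ell_{v'}(u_v),\quad g=\ell_{v''}(u_v).$$
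By (A), $e^{uQ}$ multiplies oscillations by at most $Ce^{-\lambda u}$. Oscillation is subadditive on products of $[0,1]$-valued functions. Induction from the leaves therefore gives $\operatorname{osc}\ell_v(u)\lesssim e^{-\lambda u}$.

The derivative of $\ell_v(u)$ in $u_v$ is $e^{(u-u_v)Q}$ applied to the function
$$c\mapsto-\sum_dQ(c,d)\{f(d)-f(c)\}\{g(d)-g(c)\}.$$
By (1), its absolute value is $\lesssim\lambda e^{-2\lambda u_v}\asymp\Delta'(u_v)$. The pattern probability is a linear functional of $\ell_v(u)$ of norm at most one, so it satisfies the same derivative bound.

Now move all node heights linearly to $u^*$. This preserves their order. Integrating along the path and summing over patterns proves the lemma. ∎

**Lemma 3.2.** For $l\le K$, let $Z_l=(Z_{il})_{i\ge1}$ take values in a finite alphabet, with the law of $(\mathcal T,Z_l)$ invariant under relabelling of individuals. For a symmetric kernel $|F|\le1$, let $V_l$ be the conditional second moment of $\sum_{i<j}\omega_{ij}F(Z_{il},Z_{jl})$ given $\mathcal T$. Let $P_l^{\mathcal T}$ be the conditional law of the first twelve entries of $Z_l$. Then, for any nonrandom laws $P_l^*$,
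$$\operatorname{Var}\Big(K^{-1}\sum_lV_l\Big)\lesssim E\Big(K^{-1}\sum_l\|P_l^{\mathcal T}-P_l^*\|\Big)^2.$$

*Proof.* Take any exchangeable sequence of pairs $(Z_i,Z_i')$, with corresponding statistics $U$ and $U'$. Expand $E[U^2U'^2]$ as in Proposition 2.1. The remaining terms have bounded total weight, and each involves at most four individuals. Each of the four centered kernels can be written as
$$\Psi(x,x')=E_\Xi[F(x,x')-F(x,y')-F(y,x')+F(y,y')\mid x,x'],$$
using two new individuals $y,y'$. Thus $E[U^2U'^2]=E\Theta$, where $\Theta$ is a function of twelve pairs. It depends only on $F$ and the design, and $|\Theta|\lesssim1$.

Apply this to copies of $Z_l$ and $Z_k$, drawn first independently on the same tree and then on independent trees. With $\mu_l=P_l^{\mathcal T}-P_l^*$, we obtain
$$\operatorname{Cov}(V_l,V_k)=\int\Theta\,d\{E[\mu_l\otimes\mu_k]-E\mu_l\otimes E\mu_k\}.$$
This is $\lesssim E\|\mu_l\|\|\mu_k\|+E\|\mu_l\|\,E\|\mu_k\|$. Sum over $l$ and $k$. ∎

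**Proposition 3.1.** Under (A), assumption (B) is equivalent to $K\sigma\to\infty$. When it holds, $\sigma\asymp\varsigma$ and, for every real $y$,
$$Ee^{iyW/\sigma}-e^{-y^2(1-a^2/\sigma^2)/2}\,Ee^{iyA/\sigma}\to0.\tag{7}$$

*Proof.* Write $W=K^{-1}\sum_lY_l$, where $Y_l=\sum_{i<j}\omega_{ij}\mathbb I(X_{il}=X_{jl})$. Put
$$A_l=E[Y_l\mid\mathcal T],\qquad V_l=E[Y_l^2\mid\mathcal T],\qquad v_l=EY_l^2.$$
The conditional variance of $W$ is $V=K^{-2}\sum_l(V_l-A_l^2)$, and $\sigma^2=a^2+EV$.

Let $t^*=\log2$ be the median of $T$, and let $\delta_l(t)=|H_l(t)-H_l(t^*)|\le1$. All the $H_l$ are nondecreasing, and a median is within one standard deviation of the mean. Hence
$$K^{-1}\sum_l\delta_l(t)=|H(t)-H(t^*)|,\qquad E\{H(T)-H(t^*)\}^2\le2s^2.$$
By (5), $EA_l^2\le E\delta_l(T)$. Lemmas 3.1 and 3.2, with $u^*=\tau(t^*)$, give $\operatorname{Var}(K^{-1}\sum_lV_l)\lesssim s^2$. Therefore
$$E\Big|V-K^{-2}\sum_lv_l\Big|\lesssim s/K.\tag{8}$$

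Let $p$ be the vector of population frequencies at site $l$, and let $\Sigma=\operatorname{diag}(p)-pp^\top$. By (2), $v_l=E\operatorname{tr}\Sigma^2$. Also $\operatorname{tr}\Sigma=P(X_{1l}\ne X_{2l}\mid p)$, so
$$h_l^2/4\le v_l\le P(X_{1l}\ne X_{2l},\,X_{3l}\ne X_{4l}).$$
On the star of height $u^*$, conditioning on the root bounds the last probability by $\kappa H_l(t^*)^2\le4\kappa h_l^2$. Lemma 3.1 then gives $v_l\lesssim h_l^2+E\delta_l(T)$.

Together with (5) and (8), these bounds give $\sigma^2\lesssim\varsigma^2+s/K$ and $\varsigma^2\lesssim\sigma^2+s/K$. Since $s\lesssim\min(\sigma,\varsigma)$, the equivalence follows. Under (B) we get $\sigma\asymp\varsigma$ and $E|V-EV|=o(\sigma^2)$.

Given $\mathcal T$, the variables $R_l=(Y_l-A_l)/K$ are independent and centered. Their kernels are bounded, so (3) gives
$$\sum_lER_l^4\lesssim K^{-4}\sum_lv_l\lesssim K^{-2}\varsigma^2=o(\sigma^4).$$
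By Cauchy–Schwarz, $\sum_lE|R_l|^3=o(\sigma^3)$. Lindeberg's replacement argument, applied conditionally, shows that
$$E[e^{iy(W-A)/\sigma}\mid\mathcal T]-e^{-y^2V/(2\sigma^2)}\to0\quad\text{in }L^1.$$
This proves (7). ∎

The next lemma controls the martingale $L$ at small times.

**Lemma 3.3.** For $t\le1$,
$$E|q(t)-\gamma(t)|\lesssim\sqrt t,\qquad E\sum_{\{B,B'\}}\omega(B,B')^4\lesssim t^2+n_*^{-2}.$$

*Proof.* Give independent fair signs to the blocks at time $t$, and let $Z_i$ be the sign of the block containing $i$. Apply Lemma 3.2 with $K=1$ and $F(z,z')=zz'$. Then $V_1=M(t)^2+q(t)$. Twelve signs are conditionally i.i.d. unless two of their lineages have merged, which has probability at most $66t$. So $\operatorname{Var}V_1\lesssim t$. Since $EM(t)^2\le t$, the first bound follows.

For the second, condition on the frequencies $f_B$ of the blocks of the infinite coalescent at time $t$. The variable $\omega(B,B')$ is $U(F)$ for $F=\mathbb I_B\otimes\mathbb I_{B'}+\mathbb I_{B'}\otimes\mathbb I_B$. By (3), its conditional fourth moment is
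$$\lesssim f_B^2f_{B'}^2+n_*^{-1}f_Bf_{B'}(f_B+f_{B'})+n_*^{-2}f_Bf_{B'}.$$
The sum over pairs is $\lesssim(\sum_Bf_B^2)^2+n_*^{-2}$. Finally, $E(\sum_Bf_B^2)^2=P(T_{12},T_{34}\le t)\lesssim t^2$. ∎

We can now state the criterion.

**Theorem 3.1.** Let $G$ be fixed and all $n_g\ge3$, and assume (A) and (B). Put
$$\rho(t)=\min\Big\{1,\;t+\frac1{n_*^2t}\Big\},\qquad \varepsilon=\frac{\int_0^\infty\phi(t)^2\rho(t)e^{-t}dt}{\int_0^\infty\phi(t)^2e^{-t}dt+K^{-2}\sum_lh_l^2}.$$
Then, under homogeneity,
$$\frac{D_n(B)}{\sqrt{\operatorname{Var}D_n(B)}}\xrightarrow{D}N(0,1)\qquad\text{if and only if}\qquad\varepsilon\to0.$$

*Proof.* By passing to subsequences, we may assume that $a/\sigma\to\nu\in[0,1]$. By (7), the stated normality is then equivalent to $A/\sigma\xrightarrow{D}N(0,\nu^2)$.

**Sufficiency.** Suppose that $\varepsilon\to0$. Let $I=\{t:\rho(t)\le\sqrt\varepsilon\}$, which lies in $(0,\sqrt\varepsilon]$ once $\varepsilon<1$. We have $\int_{I^c}\phi^2e^{-t}dt\le\sqrt\varepsilon\,\varsigma^2$. Thus $A$ differs from $A'=\int_I\phi\,dL$ by $o(\sigma)$ in $L^2$.

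By Lemma 3.3, the bracket $\int_I\phi^2q\,dt$ equals $a^2+o(\sigma^2)$ in $L^1$. By the same lemma and (6), the expected sum of the fourth powers of the jumps is
$$\lesssim\int_I\phi^4(t^2+n_*^{-2})\,dt\lesssim s^2\int_I\phi^2\rho\,dt\lesssim\sqrt\varepsilon\,s^4.$$
We use the following form of the martingale central limit theorem (Helland, 1982). Suppose that square-integrable martingales on $[0,1]$ start at zero, that their terminal brackets converge in probability to $\nu^2$, and that their expected sums of fourth powers of jumps tend to zero. Then their terminal values converge in law to $N(0,\nu^2)$. This applies to $A'/\sigma$ and proves sufficiency.

**Necessity.** It suffices to find a subsequence along which $\varepsilon\to0$. If $\nu=0$, then $\varepsilon\le s^2/\varsigma^2\to0$.

Suppose that $\nu>0$. Divide $H$ by $a$, so that $EA^2=1$ and $1\le s^2\le5/2$. Then $A$ converges in law to a standard normal variable $\zeta$, with convergence of second moments. This has two consequences.

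**(U)** The squares of all conditional expectations of $A$ form a uniformly integrable family.

**(T)** If events $\mathcal E$ satisfy $\liminf P(\mathcal E)\ge p>0$, then $\limsup E[A\mid\mathcal E]\le\sqrt{2\log(1/p)}$.

Property (U) follows from the uniform integrability of $A^2$ and Jensen's inequality. For (T), use $E[A\mid\mathcal E]\le x+E(A-x)_+/P(\mathcal E)$, with $x$ the upper $p$-quantile of $\zeta$. The limit superior is at most $E[\zeta\mid\zeta>x]\le\sqrt{2\log(1/p)}$.

*Step 1: the remote past.* The variable $A-E[A\mid\mathcal F_t]$ has variance $\int_t^\infty\phi^2\gamma$. It vanishes if the sample has fully coalesced by time $t$, which fails with probability at most $2/t$. By (U), uniformly along the sequence,
$$\int_t^\infty\phi(u)^2e^{-u}du\to0\quad\text{as }t\to\infty.\tag{9}$$

*Step 2: an inequality for the recent past.* For $t_0>0$, let $k(t)=\{m(t_0)-H(t)\}\mathbb I(t\le t_0)$, where $m(t_0)=E[H(T)\mid T>t_0]$. This function is nonnegative and nonincreasing, and $k\ge\phi$ on $(0,t_0]$. By the Markov property, $E[A\mid\mathcal F_{t_0}]=U(k(T_{\cdot\cdot}))$.

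Let $\Gamma$ be a smallest group, and let $\mathcal G$ be generated by its genealogy up to $t_0$. Denote its merger times in this interval by $u_1<\dots<u_J$. We claim that
$$E[A\mid\mathcal G]\ge\omega_*\Big\{\sum_{r=1}^Jk(u_r)-n_*(n_*+J^2+J)\int_0^{t_0}k\Big\}.\tag{10}$$

The pairs inside $\Gamma$ contribute at least $\omega_*\sum_rk(u_r)$. The individuals outside $\Gamma$ are exchangeable given $\mathcal G$. Their pairs have total weight $\binom{n_*}2\omega_*>0$, so they contribute a nonnegative amount.

For $i\in\Gamma$, the pairs $(i,j)$ with $j\notin\Gamma$ have total weight $-(n_*-1)\omega_*$. The lineage of $j$ joins each lineage of $\Gamma$ at rate one. If $T_{ij}\le t_0$, it joined, no later than $T_{ij}$, a lineage of the block $B_i\subset\Gamma$ that contains $i$ at time $t_0$. Hence $E[k(T_{ij})\mid\mathcal G]\le|B_i|\int_0^{t_0}k$. Since $\sum_{i\in\Gamma}|B_i|\le n_*+J^2+J$, the claim follows.

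We may now assume that $n_*\to\infty$ or that $n_*$ is constant.

*Step 3: the recent past when $n_*\to\infty$.* Fix $z>0$, and put $t_0=z/n_*^2$ and $\bar k=t_0^{-1}\int_0^{t_0}k$. For fixed $j$, the density of $(u_1,\dots,u_j)$ on $\{J=j\}$ is $(1+o(1))(n_*^2/2)^je^{-z/2}$, uniformly on the ordered simplex. So $P(J=j)\to p_j=e^{-z/2}(z/2)^j/j!$, and (10) gives
$$E[A\mid J=j]\ge\omega_*\bar k\,(j-z-o(1)).$$
By (T), $\limsup\omega_*\bar k\le\sqrt{2\log(1/p_j)}/(j-z)$ for every $j>z$. Since $\log(1/p_j)=O(j\log j)$, we conclude that $\omega_*\bar k\to0$.

Consider the nonnegative variable $\omega_*k(u_1)\mathbb I(J=1)$. Its mean tends to zero, and by (10) it is at most $|E[A\mid\mathcal G]|+o(1)$. By (U), its second moment tends to zero. That moment is at least a constant, depending on $z$, times $\int_0^{t_0}k^2$. Therefore
$$\int_0^{z/n_*^2}\phi^2dt\to0\quad\text{for every }z>0.\tag{11}$$

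*Step 4: times of order one when $n_*\to\infty$.* Fix rationals $0<t_0<t_1$, and use the exchangeable marks of Section 2. The centered kernel of $A$ is $\Psi=\int\Psi^t\,dH(t)$, where $\Psi^t$ is the centered kernel of $\mathbb I(T_{ij}\le t)$. Each $\Psi^t$ is nonnegative definite.

Let $\mathcal E_0$ be the event that the infinite coalescent has exactly two blocks throughout $[t_0,t_1]$, with frequencies $f,1-f\in[1/3,2/3]$. It is determined by $\Xi$ and has a fixed positive probability. On $\mathcal E_0$, let $\xi_i$ be the standardized indicator that $i$ lies in the larger block. Then $\Psi^t_{ij}=2f(1-f)\xi_i\xi_j$ for $t\in[t_0,t_1]$. Hence
$$\Lambda:=E_\Xi[\Psi_{12}\xi_1\xi_2]\ge\tfrac49\{H(t_1)-H(t_0)\}.$$
Since $\xi_i$ takes two values and $\Psi$ is centered,
$$E[A\mid\Xi,\xi_1,\dots,\xi_n]=\Lambda\sum_{i<j}\omega_{ij}\xi_i\xi_j\quad\text{on }\mathcal E_0.$$

By (4) and the ordinary central limit theorem, $(2S/n)\sum_{i<j}\omega_{ij}\xi_i\xi_j$ converges, conditionally on $\Xi$, to $\chi^2_{G-1}-(G-1)$. Thus, for $x\ge1$, the event $\mathcal E_0\cap\{\sum_{i<j}\omega_{ij}\xi_i\xi_j>x\}$ has limit inferior probability at least $P(\mathcal E_0)e^{-Cx}$. Applying (T) to this event gives
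$$\tfrac49\,x\,\limsup\{H(t_1)-H(t_0)\}\le\sqrt{2Cx+2\log(1/P(\mathcal E_0))}.$$
Letting $x\to\infty$ shows that $H(t_1)-H(t_0)\to0$.

For $t<t_1$ we have $\phi(t)\le H(t_1)-H(t)+e^{t-t_1}\phi(t_1)$. By (6), $\phi(t_1)\lesssim e^{t_1/2}$ for $t_1\ge1$. Taking $t_1$ large shows that $\phi\to0$ locally uniformly on $(0,\infty)$. With (9), this gives $\int_{t_0}^\infty\phi^2e^{-t}dt\to0$ for every $t_0>0$.

On $[z/n_*^2,t_0]$ we have $\rho\le t_0+1/z$. Together with (11), this yields $\limsup\varepsilon\le t_0+1/z$. Hence $\varepsilon\to0$.

*Step 5: constant $n_*$.* We show that this case is incompatible with $\nu>0$. Constants may now depend on $n_*$. For $t_0\le1$, the density of $u_1$ on $\{J=1\}$ is bounded above and below. So (10) and Cauchy–Schwarz give
$$\int_0^{t_0}k^2\lesssim E\big[E[A\mid\mathcal G]^2;\,J=1\big]+t_0^2\int_0^{t_0}k^2.$$
Since $P(J=1)\lesssim t_0$, property (U) shows that $\int_0^{t_0}\phi^2\to0$ as $t_0\to0$, uniformly along the sequence.

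The monotone functions $H-H(t^*)$ are bounded in $L^2(e^{-t}dt)$. By Helly's theorem, a subsequence converges almost everywhere, and hence in $L^1(e^{-t}dt)$, to a nondecreasing $H_\infty\in L^2(e^{-t}dt)$. The corresponding functions $\phi$ converge almost everywhere. By (6), (9) and the preceding paragraph, they converge in $L^2(e^{-t}dt)$.

Let $\tilde A=U(-H_\infty(T_{\cdot\cdot}))$. Proposition 2.2 gives $A-\tilde A\to0$ in $L^2$. The centered kernel $\tilde\Psi$ of $\tilde A$ does not vary along the sequence, and $E\tilde\Psi_{12}^2=1$. It is nonnegative definite, as one sees by truncating $H_\infty$.

For $i,j\in\Gamma$ we have $E_\Xi[\tilde A\mid x_i,x_j]=\omega_*\tilde\Psi_{ij}$, with $\omega_*\ge c>0$. Jensen's inequality gives, in the limit,
$$E(c|\tilde\Psi_{12}|-x)_+\le E(|\zeta|-x)_+\quad\text{for all }x>0.$$
Thus $\tilde\Psi_{12}\in L^4$. By (3), $\tilde A$ is bounded in $L^4$, so $E\tilde A^3\to E\zeta^3=0$.

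On the other hand, $E_\Xi\tilde\Psi_{12}^3\ge0$. Indeed, Schur's product theorem gives this for averages of $\tilde\Psi$ over finite partitions, and these averages converge in $L^3$. By Proposition 2.1,
$$E\tilde A^3\gtrsim E\operatorname{tr}\tilde\Psi^3>0.$$
The right side does not vary along the sequence, which is a contradiction. ∎

## 4 Study of Some Population Histories

On a star tree $\phi=0$. Theorem 3.1 then gives normality for every design whenever $\sum_lh_l^2\to\infty$, in agreement with the long-sequence statement of Bordin et al. (2026). In contrast, suppose that $H$ is fixed and nonconstant and that $K\to\infty$. Then $\liminf\varepsilon>0$, so no choice of sample sizes gives normality.

For the rest of this section we assume (A), with the same spectral gap $\lambda$ at every site. By (1),
$$\phi(t)\asymp\int_{(t,\infty)}e^{t-u}\,d\{-e^{-2\lambda\tau(u)}\},\qquad h_l\asymp E\{1-e^{-2\lambda\tau(T)}\}.\tag{12}$$
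"Normality" refers to the convergence in Theorem 3.1.

**Proposition 4.1.** Let the population have constant size $N$, put $\theta=2\lambda N$, and suppose that $K\min(1,\theta)\to\infty$. Normality holds if and only if
$$\theta\to\infty\qquad\text{and}\qquad\min(\theta/n_*^2,\;K/\theta)\to0.$$

*Proof.* Here $\tau(t)=Nt$. By (12), $h_l\asymp\theta/(1+\theta)$ and $\phi(t)\asymp h_le^{-\theta t}$. Thus (B) holds, and
$$\varepsilon\asymp\frac{E\rho(T/(1+2\theta))}{1+(1+\theta)/K}.$$
Along any subsequence, the numerator tends to zero exactly when $\theta\to\infty$ and $\theta/n_*^2\to0$. The denominator diverges exactly when $K/\theta\to0$, which also forces $\theta\to\infty$. ∎

We next consider two growing populations.

- **Exponential growth.** Let $N(u)=N_0e^{-ru}$, and put $\beta=rN_0$ and $\alpha=2\lambda/r$.
- **Polynomial growth.** Let $N(u)=N_0(1-u/u_0)^p$ for $u<u_0$, with $p>1$ and $\lambda u_0$ fixed. Put $\beta=(p-1)N_0/u_0$ and $\alpha=1/(p-1)$.

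**Theorem 4.1.** In either model, fix $\alpha$ and let $\beta\to\infty$ and $K\to\infty$. Normality holds if and only if the condition in the last column is met.

| Regime | Exponential | Polynomial | Condition |
|---|---|---|---|
| $\alpha<1/2$ | $r>4\lambda$ | $p>3$ | $K=o(\beta^{2\alpha})$ |
| $\alpha=1/2$ | $r=4\lambda$ | $p=3$ | $\log(2+\beta/n_*^2)=o(\log\beta+\beta/K)$ |
| $\alpha>1/2$ | $r<4\lambda$ | $1<p<3$ | $\min(\beta/n_*^2,\;K/\beta)\to0$ |

*Proof.* Constants may depend on $\alpha$ and $\lambda u_0$. In the first model, $e^{-2\lambda\tau(t)}=(1+\beta t)^{-\alpha}$. In the second, $\tau(t)=u_0\{1-(1+\beta t)^{-\alpha}\}$. In both, $h_l\asymp1$, so (B) holds, and
$$\phi(t)\asymp\int_t^\infty e^{t-u}\beta(1+\beta u)^{-\alpha-1}du.$$
This is $\lesssim(1+\beta t)^{-\alpha}$ for all $t$. For $t\le1$, integrating only over $[t,2t+1/\beta]$ gives the matching lower bound. The contribution of $t>1$ to either integral in $\varepsilon$ is $O(\beta^{-2\alpha})$, which is the order of the contribution of $[1/2,1]$. Hence
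$$\varepsilon\asymp\frac{\int_0^1(1+\beta t)^{-2\alpha}\rho(t)\,dt}{\int_0^1(1+\beta t)^{-2\alpha}dt+1/K}.$$

If $\alpha<1/2$, both integrals have order $\beta^{-2\alpha}$. Thus $\varepsilon\asymp(1+\beta^{2\alpha}/K)^{-1}$.

If $\alpha=1/2$, use $\rho(t)\asymp t+\min\{1,1/(n_*^2t)\}$ on $(0,1]$. Splitting the upper integral at $n_*^{-2}$ gives
$$\varepsilon\asymp\frac{\log(2+\beta/n_*^2)}{\log\beta+\beta/K}.$$

If $\alpha>1/2$, the substitution $x=\beta t$ gives
$$\varepsilon\asymp(1+\beta/K)^{-1}\int_0^\beta(1+x)^{-2\alpha}\rho(x/\beta)\,dx.$$
The integral is bounded. Along any subsequence, it tends to zero exactly when $\beta/n_*^2\to0$. ∎

## 5 Discussion

For long sequences, Theorem 3.1 reduces the validity of the normal null law to a calculation with one pair of lineages. The design enters only through its smallest group. This is consistent with the poorer normal fit that Bordin et al. (2026) report for unbalanced samples.

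In both growth models, $\tau(T)/E\tau(T)\to1$ in probability, so the genealogy is star-like in the usual sense. Nevertheless, above the thresholds, normality fails for every design once $K$ has order at least $\beta^{2\alpha}$. Adding sites averages out the substitution noise and exposes the few oldest clades. At or below the thresholds, $n_*^2/\beta\to\infty$ is enough for any $K\to\infty$.

The threshold $r=4\lambda$ is twice the familiar threshold $r=2\lambda$ for linear statistics of branching populations (Kesten and Stigum, 1966). The reason is that the variance of $D_n(B)$ involves products of correlations at two sites.

The theorem concerns the unconditional law, standardized by its true variance. It does not cover recombination, dependence between sites given the tree, or cases where (B) fails, such as bounded $K$. Permuting the group labels gives an exact test in all the null models considered here, since the sequences are exchangeable. When $\varepsilon$ is not small, that test should replace the normal approximation.

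## References

Bhattacharya, B. B., Das, S., Mukherjee, S. and Mukherjee, S. (2022). Asymptotic distribution of random quadratic forms. arXiv:2203.02850.

Bordin, T. B., Pinheiro, H. P. and Pinheiro, A. (2026). Some homogeneity test statistics for DNA evolutionary models. arXiv:2609.06871.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75, 261–277.

Efron, B. and Johnstone, I. M. (1990). Fisher's information in terms of the hazard rate. *Ann. Statist.* 18, 38–62.

Excoffier, L., Smouse, P. E. and Quattro, J. M. (1992). Analysis of molecular variance inferred from metric distances among DNA haplotypes. *Genetics* 131, 479–491.

Griffiths, R. C. and Tavaré, S. (1994). Sampling theory for neutral alleles in a varying environment. *Phil. Trans. R. Soc. B* 344, 403–410.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14, 1–16.

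Helland, I. S. (1982). Central limit theorems for martingales with discrete or continuous time. *Scand. J. Statist.* 9, 79–94.

Hudson, R. R., Boos, D. D. and Kaplan, N. L. (1992). A statistical test for detecting geographic subdivision. *Mol. Biol. Evol.* 9, 138–151.

Kesten, H. and Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.* 37, 1463–1481.

Kingman, J. F. C. (1982). The coalescent. *Stochastic Process. Appl.* 13, 235–248.

Leviyang, S. (2008). The distribution of Fst and other genetic statistics for a class of population structure models. arXiv:0811.1553.

Pinheiro, A., Sen, P. K. and Pinheiro, H. P. (2009). Decomposability of high-dimensional diversity measures: quasi-U-statistics, martingales and nonstandard asymptotics. *J. Multivariate Anal.* 100, 1645–1656.

Pinheiro, A., Sen, P. K. and Pinheiro, H. P. (2011). A class of asymptotically normal degenerate quasi U-statistics. *Ann. Inst. Statist. Math.* 63, 1165–1182.

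Slatkin, M. and Hudson, R. R. (1991). Pairwise comparisons of mitochondrial DNA sequences in stable and exponentially growing populations. *Genetics* 129, 555–562.

Tavaré, S. (1984). Line-of-descent and genealogical processes, and their applications in population genetics models. *Theor. Popul. Biol.* 26, 119–164.
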